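# Gas-Lift Allocation under Precedence Constraints: Tight Limits of Approximation under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gas-lifted wells compete for a limited supply of compressed gas, and precedence constraints restrict which of them may operate. The resulting allocation problem is strongly NP-hard, so one would like efficient algorithms or cutting planes with a guaranteed error. This paper determines the best possible guarantee for nonnegative profits and arbitrary precedence graphs, assuming the randomized exponential time hypothesis. For a field of $N$ wells, an elementary rule is within a factor $N$ of the optimum, and no polynomial-time algorithm is within $N^{1-\varepsilon}$ for any fixed $\varepsilon>0$. If the wells are small and their profits per unit of gas differ by at most a fixed factor $R$, activation in any topological order essentially attains the factor $R$, and no polynomial-time algorithm attains $R-\varepsilon$. Both lower bounds hold for linear well curves and two-level precedence graphs. They also hold for the precedence-constrained knapsack problem and for every polynomially separable family of cutting planes.**

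## I. INTRODUCTION

In a field operated by continuous gas-lift, one compressing station serves many wells. The operator chooses the active wells and their injection rates, and some wells may run only while others do. Camponogara and de Conto [1] modeled this decision as a mixed-integer linear program and strengthened it with $K$-cover inequalities, extending Boyd's work on the precedence-constrained knapsack problem [2]. Their aim was to improve on ad hoc allocation rules in large fields. This raises the question of how much improvement any efficient method can guarantee.

For the knapsack problem, Johnson and Niemi [3] proved strong NP-hardness and gave approximation schemes for trees. Kolliopoulos and Steiner [4] gave one for two-dimensional orders. For arbitrary graphs, Hajiaghayi et al. [5] excluded the ratio $2^{(\log N)^\delta}$ for some $\delta>0$, under a subexponential-time assumption on 3SAT. Hardness of the balanced biclique problem also carries over. In this way Khot [6] excludes $N^\delta$ for a small $\delta>0$, under an assumption weaker than the one made here. To our knowledge, worst-case hardness within $N^{1-\varepsilon}$ has been derived only from conjectures about expansion, namely a strong form of the unique games conjecture [7] and the small set expansion hypothesis [8]. Recent bounds for related covering problems likewise draw on the planted dense subgraph conjecture [9].

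This paper obtains the optimal exponent from the exponential hardness of 3SAT alone. The obstacle is familiar. Selecting one set from each of many groups so as to maximize their intersection is very hard to approximate [10], but a budget cannot force a selection in every group, because it can be concentrated on a few of them. We bundle the choices into blocks and represent each block by low-degree polynomials. The budget is then so small that no block can be bought even halfway. A Fourier argument turns any such partial purchase into a distribution over nonzero linear functionals, and these either encode a choice or are rejected by an algebraic test.

Several ingredients come from earlier work. The starting point is the label cover theorem of Moshkovitz and Raz [11]. Low-degree polynomials replace the long code as in [12], and multiplication by random polynomials appears in [13]. Requiring a whole coset to lie in a set is a version of the subcube test of Bansal and Khot [14]. The final sampling is the randomized product of Berman and Schnitger [15].

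The remainder of the paper states the main theorem, reformulates label cover in terms of polynomials, builds a field from that formulation, and derives the limits on algorithms and cutting planes.

## II. PROBLEM DEFINITION

Following [1], the allocation problem is

$$
\begin{aligned}
P(G):\quad \text{Max}\quad & \textstyle\sum_{n=1}^N \varphi_n(q_n)\\
\text{S.to}:\quad & \textstyle\sum_{n=1}^N q_n\le q^{max}\\
& y_n\le y_m, && (m,n)\in E[G]\\
& l_ny_n\le q_n\le u_ny_n,\quad y_n\in\{0,1\}, && n=1,\dots,N
\end{aligned}
$$

where:

- $G$ is an acyclic directed graph on the $N$ wells;
- $q^{max}$ is the available gas rate;
- $q_n$ is the rate given to well $n$, and $y_n$ indicates whether the well is active;
- $0<l_n\le u_n$ bound the rate of an active well; and
- $\varphi_n$ is the profit of well $n$, with $\varphi_n(0)=0$.

The case $l_n=u_n$ is the precedence-constrained knapsack problem. An algorithm has *ratio* $\alpha$ if it earns at least $\mathrm{OPT}/\alpha$. A randomized algorithm must do so with probability at least $2/3$.

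*Assumption 1:* Each $\varphi_n$ is nonnegative and piecewise linear on $[l_n,u_n]$, and is given by its breakpoints.

*Proposition 1:* Under Assumption 1:

i) ratio $N$ is attainable in polynomial time; and

ii) if $1\le\varphi_n(q)/q\le R$ on $[l_n,u_n]$ and $u_n\le\theta q^{max}$ for all $n$, where $\theta<1$, then ratio $R/(1-\theta)$ is attainable in polynomial time.

*Proof:* (i) For each well $n$, activate its ancestors at their lower bounds and give $n$ its most profitable rate within the remaining gas, when this is possible. Keep the best of these allocations. Some well earns at least $\mathrm{OPT}/N$ in an optimal allocation, and it earns no less in its own candidate.

(ii) Activate the wells at the rates $u_n$ in any topological order, stopping at the first one that does not fit. The gas used, and hence the profit, is at least $(1-\theta)\min\{q^{max},\sum_n u_n\}$. The optimum is at most $R\min\{q^{max},\sum_n u_n\}$. ■

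We will show that neither rule can be substantially improved under the following hypothesis.

*Assumption 2 (randomized exponential time hypothesis):* For some $c>0$, no bounded-error randomized algorithm decides 3SAT formulas with $\nu$ clauses in time $O(2^{c\nu})$.

By sparsification, this is equivalent to the usual statement in terms of variables [16], [17]. Logarithms are binary throughout.

*Definition 1:* A *two-level field* is a graph $G$ whose wells are divided into *supporting* and *rich* wells, with every arc leading from a supporting well to a rich one. A set of wells is *closed* if it contains all predecessors of its members.

*Theorem 1:* For every $\varepsilon\in(0,1)$ there are $\gamma>0$ and a randomized algorithm with the following properties. Given a 3SAT formula with a sufficiently large number $\nu$ of clauses, it runs in time $2^{O(\nu^{1-2\gamma})}$. It outputs a two-level field with $N\ge\nu$ wells and an integer $B\ge N^{1-\varepsilon}$. With probability $1-o(1)$:

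i) if the formula is satisfiable, some closed set of exactly $B$ wells contains at least $(1-\varepsilon)B$ rich wells; and

ii) if it is not, every closed set of at most $\rho B$ wells contains at most $N^\varepsilon$ rich wells, where $\rho=2^{(\log N)^\gamma}$.

The theorem is unconditional. In the first case nearly all the gas can go to rich wells. In the second, almost none can, even with a much larger compressor. Sections III and IV contain the proof.

## III. POLYNOMIAL FORMULATION OF LABEL COVER

*Definition 2:* A *label cover* instance consists of a bipartite graph, a left alphabet, a right alphabet, and a possibly partial map $\pi_e$ from left labels to right labels for each edge $e$. A labeling $(x,y)$ of the left and right vertices *satisfies* the edge $e=(v,w)$ if $\pi_e(x_v)=y_w$.

*Proposition 2:* [11] For every constant $\delta>0$, a 3SAT formula with $\nu$ clauses can be mapped in polynomial time to a label cover instance with $\nu^{1+o(1)}$ vertices and edges, whose alphabet sizes are bounded by a function of $\delta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\delta$ of the edges.

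Fix an integer $H\ge8$ and apply Proposition 2 with $\delta=1/(4H)$. By duplicating labels, we take the left alphabet to be $\{0,1\}^a$ with $a\ge1$. By adding unused labels, we take the right alphabet $\Sigma$ to have size $2^r\ge4H$. The integers $a$ and $r$ depend only on $H$. All asymptotic statements refer to $\nu\to\infty$ with $H$ fixed. We use the following parameters:

- $\eta=2^{-r}\le1/(4H)$ and $D=a+r$;
- $m=\lceil\nu^{1/(2D)}\rceil$ is the size of a block;
- $k=\lceil\nu/m^{3/4}\rceil$ is the number of blocks; and
- $t=\lceil m^{1/4}\rceil$ and $L=kt$.

They satisfy

$$t=\Theta(\nu^{1/(8D)}),\qquad L=\Theta(\nu^{1-1/(4D)}).\tag{1}$$

Since $km\ge\nu m^{1/4}$, the number of left vertices is at most $km$ for large $\nu$. Add isolated left vertices until there are exactly $km$, and divide them arbitrarily into $k$ blocks of size $m$. A labeling of one block is a point of $\{0,1\}^{am}$. Further notation is as follows:

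- $\mathcal P_d$ is the $\mathbb F_2$-vector space of functions on $\{0,1\}^{am}$ given by multilinear polynomials of degree at most $d$;
- $g\mathcal P_d=\{gh:h\in\mathcal P_d\}$;
- $\chi_{v,\alpha}\in\mathcal P_a$ is the indicator that vertex $v$ has label $\alpha$, written in the variables of the block of $v$; and
- $\alpha\to_e b$ means that $\pi_e(\alpha)$ equals $b$ or is undefined.

### A. Tests on Linear Functionals

A labeling of a block defines a nonzero linear functional on $\mathcal P_D$, namely evaluation at that point. The construction in Section IV can only force each block to supply *some* nonzero functional. We therefore need a test that is sound against all of them.

*Definition 3:* A *test* is a random tuple $(A_1,\dots,A_k)$ of subspaces of $\mathcal P_D$. Independently and uniformly, draw an edge $(v,w)$, a label $b\in\Sigma$, and polynomials $g_1,\dots,g_r\in\mathcal P_1$. Then $A_j$ is the sum of:

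i) the spaces $\chi_{v',\alpha}\mathcal P_r$, over all edges $e'=(v',w)$ with $v'$ in block $j$ and all labels $\alpha$ with $\alpha\to_{e'}b$; and

ii) the space $g_1\cdots g_r\mathcal P_a$, if $v$ belongs to block $j$.

Linear functionals $\lambda_1,\dots,\lambda_k$ on $\mathcal P_D$ *pass* the test if $\lambda_j$ vanishes on $A_j$ for every $j$. Otherwise they *fail*.

Call a nonzero functional on $\mathcal P_D$ *singular* if it vanishes on $\mathcal P_r$, and *regular* otherwise. Part (ii) of the test is aimed at singular functionals.

*Proposition 3:* If $\lambda$ is singular, then with probability at least $1/2$ it does not vanish on $g_1\cdots g_r\mathcal P_a$.

*Proof:* Define the *order* of a nonzero functional to be the least degree of a monomial on which it is nonzero. Let $\psi$ be a functional on $\mathcal P_d$ of order $s\ge2$. Choose a monomial $\xi_I=\prod_{i\in I}\xi_i$ with $|I|=s$ and $\psi(\xi_I)=1$, where the $\xi_i$ are the Boolean variables.

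For $g\in\mathcal P_1$, define $\psi_g(h)=\psi(gh)$ on $\mathcal P_{d-1}$. This functional vanishes on $\mathcal P_{s-2}$. Consider the linear map

$$g\mapsto\big(\psi(g\,\xi_{I\setminus\{i\}})\big)_{i\in I}\in\mathbb F_2^{I}.$$

For $i'\in I$, the product $\xi_{i'}\xi_{I\setminus\{i\}}$ equals $\xi_I$ if $i=i'$, and has degree $s-1$ otherwise. The map therefore sends $\xi_{i'}$ to the corresponding unit vector, so it is onto. Thus, for a uniform $g$, the functional $\psi_g$ is nonzero and has order $s-1$ with probability at least $1-2^{-s}$.

The order of $\lambda$ is at least $r+1$. Apply this step successively to $g_1,\dots,g_r$. While the steps succeed, they are applied at distinct orders $s\ge2$. The probability that some step fails is thus at most $\sum_{s\ge2}2^{-s}=1/2$. If none fails, $h\mapsto\lambda(g_1\cdots g_rh)$ is nonzero on $\mathcal P_{D-r}=\mathcal P_a$. ■

*Proposition 4:*

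i) If the formula is satisfiable, there are nonzero $\lambda_1,\dots,\lambda_k$ that fail the test with probability at most $2\eta$.

ii) If it is not, every tuple of nonzero $\lambda_1,\dots,\lambda_k$ fails with probability at least $H\eta$.

*Proof:* (i) Let $(x,y)$ satisfy all edges, and let $\lambda_j$ be evaluation at the restriction of $x$ to block $j$. It is nonzero because $\lambda_j(1)=1$.

If $b\ne y_w$, every label $\alpha$ used in part (i) of the test differs from $x_{v'}$, so the spaces in that part vanish at $x$. The event $b=y_w$ has probability $\eta$. The space in part (ii) vanishes at $x$ unless all $r$ polynomials $g_i$ equal 1 there, which also has probability $\eta$.

(ii) Call a left vertex regular or singular according to the functional of its block. Let $v$ be a regular vertex in block $j$, and choose $h\in\mathcal P_r$ with $\lambda_j(h)=1$. Since $\sum_\alpha\chi_{v,\alpha}h=h$, there is a label $x_v$ with

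$$\lambda_j(\chi_{v,x_v}h)=1.\tag{2}$$

For each right vertex $w$, define

$$\Sigma_w=\{b\in\Sigma:\ x_v\to_e b\text{ for some edge }e=(v,w)\text{ with }v\text{ regular}\}.$$

By (2), the test fails whenever $b\in\Sigma_w$.

Call an edge $e=(v,w)$ *light* if $v$ is regular and $|\Sigma_w|\le2H$. On a light edge $\pi_e(x_v)$ is defined, since otherwise $\Sigma_w=\Sigma$, which has at least $4H$ elements. Label each regular vertex $v$ by $x_v$. Label each $w$ with $\Sigma_w\neq\emptyset$ by a uniform element of $\Sigma_w$, and label the other vertices arbitrarily. Every light edge is satisfied with probability at least $1/(2H)$. By Proposition 2, the fraction of light edges is therefore at most $2H\delta=1/2$.

Now condition on the test drawing an edge $(v,w)$ that is not light. If $v$ is singular, Proposition 3 gives failure probability at least $1/2\ge2H\eta$. If $v$ is regular, the failure probability is at least $|\Sigma_w|\eta>2H\eta$. At least half of the edges are not light, and the claim follows. ■

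### B. Illustrative Example of a Singular Functional

Take $a=r=1$ and $D=2$. These values are too small for the reduction, but they show why the test has two parts.

Let $\lambda$ extract the coefficient of $\xi_1\xi_2$. It vanishes on $\mathcal P_1$, so it is singular. For every $v>2$, it also vanishes on both $\xi_v\mathcal P_1$ and $(1+\xi_v)\mathcal P_1$. It thus declines both labels of almost every vertex of the block, and part (i) of the test hardly ever detects it.

However, if $g=c_0+\sum_i c_i\xi_i$, then $\lambda(g\xi_2)=c_1$ and $\lambda(g\xi_1)=c_2$. Part (ii) rejects $\lambda$ with probability $3/4$, whereas it rejects an evaluation with probability $1/2$. As $r$ grows, the first probability stays at least $1/2$ and the second becomes $2^{-r}$.

## IV. CONSTRUCTION OF THE FIELD

We next turn the test into a family of sets. Elements will become supporting wells, and sets will become rich wells. The notation is:

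- $Z=(\mathcal P_D)^t$ is the space of $t$-tuples of polynomials;
- $Y=\{1,\dots,k\}\times Z$ is the ground set;
- $S_j=\{z\in Z:(j,z)\in S\}$ for $S\subseteq Y$;
- $S\subseteq Y$ is *small* if $|S|\le|Y|/(2k)$; and
- $M=2^{HL}$ is the number of sets.

We have $\dim\mathcal P_D\le(am+1)^D=O(\sqrt\nu)$, while $k\ge\nu^{3/4}$ for large $\nu$. Consequently

$$|Y|=k\,2^{t\dim\mathcal P_D}\le2^L.\tag{3}$$

### A. Random Cosets

*Definition 4:* A *requirement* is a random set $Q\subseteq Y$ drawn as follows. Draw $L/\eta$ independent tests, and let $\bar A_j$ be the sum of their subspaces for block $j$. Independently draw uniform $z_1,\dots,z_k\in Z$, and put

$$Q=\bigcup_{j=1}^k\ \{j\}\times\big(z_j+(\bar A_j)^t\big).$$

*Proposition 5:*

i) If the formula is satisfiable, some $S\subseteq Y$ with $|S|=2^{-t}|Y|$ has $\Pr[Q\subseteq S]\ge2^{-5L}$.

ii) If it is not, every small $S\subseteq Y$ has $\Pr[Q\subseteq S]\le1/M$.

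*Proof:* (i) Take the functionals of Proposition 4(i) and set $S_j=(\ker\lambda_j)^t$. Each $S_j$ has density $2^{-t}$ in $Z$. If all tests are passed and $z_j\in S_j$ for every $j$, then $Q\subseteq S$. Using $1-p\ge4^{-p}$ for $0\le p\le1/2$, we obtain

$$\Pr[Q\subseteq S]\ge(1-2\eta)^{L/\eta}\,2^{-kt}\ge2^{-5L}.$$

(ii) Since $S$ is small, $|S|\le|Z|/2$. Hence *every* $S_j$ has density $\mu_j\le1/2$ in $Z$. Expand its indicator function as

$$f_j(z)=\sum_\Lambda\hat f_j(\Lambda)(-1)^{\Lambda(z)},$$

where $\Lambda$ ranges over the linear functionals on $Z$. For $\Lambda\ne0$, define $\omega_j(\Lambda)=\hat f_j(\Lambda)^2/(1-\mu_j)^2$. Parseval's identity gives

$$\sum_{\Lambda\ne0}\omega_j(\Lambda)=\frac{\mu_j}{1-\mu_j}\le1.\tag{4}$$

Let $C$ be any subspace of $Z$, and let $F(z)$ be the average of $f_j$ over $z+C$. Averaging retains exactly the Fourier terms with $\Lambda|_C=0$. Therefore

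$$\mathbb E_z\big(F(z)-\mu_j\big)^2=\sum_{\Lambda\ne0,\ \Lambda|_C=0}\hat f_j(\Lambda)^2.$$

If $z+C\subseteq S_j$, then $F(z)-\mu_j=1-\mu_j$. By Markov's inequality,

$$\Pr_z[z+C\subseteq S_j]\le\sum_{\Lambda\ne0,\ \Lambda|_C=0}\omega_j(\Lambda).\tag{5}$$

Condition on the tests and apply (5) with $C=(\bar A_j)^t$. The shifts $z_j$ are independent, so these bounds multiply. Averaging over the tests then yields

$$\Pr[Q\subseteq S]\le\sum_{\Lambda_1,\dots,\Lambda_k\ne0}\ \prod_{j=1}^k\omega_j(\Lambda_j)\cdot\Pr\big[\Lambda_j\text{ vanishes on }(\bar A_j)^t\text{ for all }j\big].\tag{6}$$

Fix one term of (6). Each $\Lambda_j$ is a $t$-tuple of functionals on $\mathcal P_D$. Let $\lambda_j$ be its first nonzero component. The event in (6) implies that $\lambda_1,\dots,\lambda_k$ pass all $L/\eta$ tests. By Proposition 4(ii), its probability is at most

$$(1-H\eta)^{L/\eta}\le e^{-HL}\le1/M.$$

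Together with (4), this proves the claim. ■

### B. Sampling the Requirements

There are too many possible requirements to list, so we sample them.

*Proposition 6:* Let $Q_1,\dots,Q_M$ be independent requirements. With probability $1-o(1)$:

i) if the formula is satisfiable, some $S$ with $|S|=2^{-t}|Y|$ contains at least $2^{(H-6)L}$ of them; and

ii) if it is not, every small $S$ contains fewer than $|Y|$ of them.

Repeated sets are counted with multiplicity.

*Proof:* (i) For the set in Proposition 5(i), the count is binomial with mean at least $2^{(H-5)L}$. By Chebyshev's inequality, it is at least half its mean with probability $1-o(1)$.

(ii) By Proposition 5(ii), a fixed small set contains at least $|Y|$ requirements with probability at most

$$\binom{M}{|Y|}M^{-|Y|}\le\frac1{|Y|!}.\tag{7}$$

There are at most $2^{|Y|}$ small sets, and $2^{|Y|}/|Y|!=o(1)$. ■

### C. Wells and Gas Budget

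*Proof of Theorem 1:* Take $H=\lceil7/\varepsilon\rceil$, $J=\lceil1/\varepsilon\rceil$ and $\gamma=1/(9D)$. Create $\kappa=2^{(H-7)L}$ supporting wells for each element of $Y$, called its *copies*. Create one rich well for each $Q_i$. Its predecessors are all copies of all elements of $Q_i$. Set

$$B_0=\kappa\,2^{-t}|Y|,\qquad B=(J+1)B_0.$$

(*Size*) By (3), $N=M+\kappa|Y|$ lies between $M$ and $2M$. In particular, $N\ge\nu$ for large $\nu$. Since $2^{-t}|Y|$ is a positive integer,

$$B\ge2\kappa=2M^{1-7/H}\ge N^{1-\varepsilon},\qquad |Y|\le M^{1/H}\le N^\varepsilon.$$

Each requirement can be listed by linear algebra in time polynomial in $\nu$ and $|Y|$. The whole construction thus takes time $2^{O(L)}$, which is $2^{O(\nu^{1-2\gamma})}$ by (1). Assume henceforth that the conclusion of Proposition 6 holds.

(*Satisfiable case*) Take the $B_0$ copies of the elements of the set $S$ in Proposition 6(i). For large $\nu$,

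$$JB_0\le J\,2^{-t}\,2^{(H-6)L}\le2^{(H-6)L}.$$

We can therefore add $JB_0$ rich wells whose requirements lie in $S$. The resulting set is closed and has exactly $B$ wells. A fraction $J/(J+1)\ge1-\varepsilon$ of them are rich.

(*Unsatisfiable case*) Consider a closed set of at most $\rho B$ wells. Let $S$ consist of the elements of $Y$ all of whose copies belong to it. Then

$$|S|\le\rho B/\kappa=\rho(J+1)2^{-t}|Y|.$$

By (1), $\log\rho=(\log N)^\gamma\le\nu^{1/(9D)}=o(t)$ and $\log k=o(t)$. Hence $S$ is small for large $\nu$. The requirement of every rich well in the closed set is contained in $S$. By Proposition 6(ii), there are fewer than $|Y|\le N^\varepsilon$ such wells. ■

## V. LIMITS OF APPROXIMATION

### A. Allocation Algorithms

Call an instance of $P(G)$ *elementary* if $G$ is a two-level field and every well has $l_n=1$, $u_n=2$ and a linear profit $\varphi_n(q)=p_nq$.

*Theorem 2:* Under Assumption 2, the following hold for deterministic and randomized algorithms.

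i) For every $\varepsilon\in(0,1)$, no polynomial-time algorithm has ratio $N^{1-\varepsilon}$ on elementary instances with $p_n\in\{0,1\}$. For some $\gamma=\gamma(\varepsilon)>0$, this remains true if the algorithm may inject $2^{(\log N)^\gamma}q^{max}$ units of gas while being compared with the optimum for $q^{max}$.

ii) For every rational $R>1$, every $\varepsilon\in(0,R-1)$ and every $\theta>0$, no polynomial-time algorithm has ratio $R-\varepsilon$ on elementary instances with $p_n\in\{1,R\}$ and $u_n\le\theta q^{max}$.

Both statements also hold with $u_n=1$, that is, for the precedence-constrained knapsack problem with unit weights.

*Proof:* Apply Theorem 1 with a parameter $\varepsilon'$ specified below, and put $q^{max}=B$. Building the instance and running a polynomial-time algorithm on it takes time $2^{o(\nu)}$. It thus suffices to show that the returned profit reveals whether the formula is satisfiable.

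(i) Take $\varepsilon'=\varepsilon/3$. Set $p_n=1$ for rich wells and $p_n=0$ for the others. In the satisfiable case, $\mathrm{OPT}\ge(1-\varepsilon')N^{1-\varepsilon'}$, so the algorithm earns at least $(1-\varepsilon')N^{2\varepsilon'}$. In the unsatisfiable case, an allocation of at most $\rho B$ units activates at most $\rho B$ wells, and so earns at most $2N^{\varepsilon'}$. The second quantity is smaller for large $N$.

(ii) Take $\varepsilon'<1/2$ with $R(1-\varepsilon')>R-\varepsilon$. Set $p_n=R$ for rich wells and $p_n=1$ for the others. For large $\nu$ we have $u_n\le\theta B$. In the satisfiable case, the algorithm earns at least $BR(1-\varepsilon')/(R-\varepsilon)$, which exceeds $B$ by a constant factor. In the unsatisfiable case,

$$\mathrm{OPT}\le B+2RN^{\varepsilon'}=(1+o(1))B.$$

In both parts, a constant number of repetitions gives a bounded-error algorithm for 3SAT, contrary to Assumption 2. The lower bounds on OPT use only the rate 1, so the argument also covers $u_n=1$. ■

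In words, the exponent 1 and the constant $R$ in Proposition 1 are both optimal. For small wells, the rule that ignores profits altogether has essentially the best worst-case guarantee of any efficient algorithm.

### B. Cutting Planes

The same instances limit the quality of upper bounds.

*Proposition 7:* Suppose Assumption 2 holds and a polynomial-time algorithm computes a bound $U\ge\mathrm{OPT}$ for every instance. With the parameters of Theorem 2, $U>N^{1-\varepsilon}\,\mathrm{OPT}$ on infinitely many instances of type (i), and $U>(R-\varepsilon)\,\mathrm{OPT}$ on infinitely many instances of type (ii).

*Proof:* In the proof of Theorem 2, the lower bound on OPT in the satisfiable case exceeds the upper bound in the unsatisfiable case by more than the stated factor, once $N$ is large. A bound $U$ within that factor on all but finitely many instances would distinguish the two cases. ■

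Consider any family of valid inequalities for the piecewise-linear formulation of [1], such as lifted or pseudo-lifted $K$-covers or 1-configurations. If the family has polynomial encoding length and a polynomial-time separation algorithm, the ellipsoid method computes the resulting relaxation bound in polynomial time [18]. Under Assumption 2, that relaxation must therefore have the gaps in Proposition 7. The same holds for any linear extended formulation constructible in polynomial time.

### C. Bicliques

As a by-product, the construction gives under Assumption 2 the biclique bounds that [8] derives from the small set expansion hypothesis. A *biclique* is a complete bipartite subgraph, and it is *balanced* if its two sides have equal size.

*Proposition 8:* Under Assumption 2, for every $\varepsilon\in(0,1)$, neither the maximum balanced biclique nor the maximum edge biclique of an $N$-vertex bipartite graph can be approximated within $N^{1-\varepsilon}$ in polynomial time.

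*Proof:* Take $Q_1,\dots,Q_M$ as left vertices. As right vertices, take $M$ independent tuples, each consisting of $2kHL$ independent uniform elements of $Y$. Join a requirement to a tuple if they share no element. The following statements hold with probability $1-o(1)$.

In the satisfiable case, a tuple avoids the set $S$ of Proposition 6(i) with probability at least $1-2kHL\,2^{-t}=1-o(1)$. Hence there is a biclique with sides of size at least $M^{1-6/H}$ and $M/2$.

In the unsatisfiable case, the union of any $|Y|$ requirements is not small, by Proposition 6(ii). A tuple avoids a fixed set that is not small with probability at most $e^{-HL}\le1/M$. By (7) and a union bound, every such set is avoided by fewer than $|Y|$ tuples. Every biclique therefore has a side smaller than $|Y|\le M^{1/H}$.

For both objectives the gap is at least $M^{1-7/H}/2$, and $N=2M$. It remains to choose $H>7/\varepsilon$. ■

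## VI. CONCLUSIONS AND FUTURE WORKS

Under the randomized exponential time hypothesis, this paper settled the worst-case approximability of gas-lift allocation with nonnegative profits and arbitrary precedence constraints. The best polynomial-time ratio has exponent 1 in the number of wells. For small wells whose efficiencies differ by at most a fixed factor $R$, the threshold is $R$. Efficiently separable cutting planes obey the same limits. The hard instances have linear curves, so the difficulty comes from the precedence constraints and the shared budget alone.

These are worst-case statements and do not conflict with the usefulness of cover inequalities on particular fields. The reduction takes subexponential time and uses randomness, so it does not prove NP-hardness of approximation. Its size is exponential in both the number of blocks and the dimension of each block, and obtaining the same thresholds from $\mathrm P\ne\mathrm{NP}$ would require a different way of distributing the budget.
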